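# Duty to Warn over Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent may know how others could prevent an outcome and still be unable to tell them. This paper studies, in finite strategic games, the modality "some conversation over a given channel would enable a coalition to prevent the outcome". The channel is finite and memoryless, the conversation may have any finite length, and it must succeed whatever the noise does. If a single agent has to act, then, for every channel and any finite number of advisers, model checking is decidable and there is a sound, complete, and decidable logic that combines this modality with distributed knowledge and the duty to warn. If two agents have to act, then model checking and validity are undecidable, already for one fixed channel between these two agents.

## 1 Introduction

On March 27, 1977, in thick fog on the island of Tenerife, a KLM Boeing 747 began its take-off while a Pan Am 747 was still taxiing on the same runway. The controller told the KLM crew to stand by. At the same moment, the Pan Am crew reported that they had not left the runway. The two transmissions overlapped and produced a shrill noise in the KLM cockpit. The aircraft collided, and 583 people died [19].

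Naumov and Tao [15] formalize the duty to warn by a modality $\mathsf B^D_C\varphi$, which holds when $\varphi$ happened although coalition $C$ knew which actions of coalition $D$ would have prevented it. No message is ever sent in their games. The modality therefore cannot separate an agent who kept silent from an agent who had no way of being understood. If blame requires an alternative possibility, then we also need to know *whether the warning could have been delivered*.

The answer depends on the game as well as on the channel. Suppose that a pilot must land on one of three runways and that a controller knows which runways are blocked. The radio is so poor that, when the controller names a runway, the pilot only learns of one runway that was *not* named. If exactly one runway is blocked, then the controller can name it and the pilot lands safely. If exactly two are blocked, then no conversation of any length guarantees a safe landing. After a crash, the controller is blamable in the sense of [15] in both cases.

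We write $\mathsf W^D_C\varphi$ if coalition $C$ knows a plan, consisting of a conversation followed by actions of coalition $D$, that is certain to prevent $\varphi$. Everybody may take part in the conversation, so warnings can be repeated, acknowledged, and relayed. For finite games and finite memoryless channels, we prove the following.

- **One acting agent.** There is a finite combinatorial test for the existence of a plan (Theorem 1). It extends to several acting agents who always hear the same signal. For every channel, the logic of $\mathsf K_C$, $\mathsf B^D_C$, and $\mathsf W^{\{d\}}_C$ has a sound and complete axiomatization and is decidable (Theorems 2 and 3).
- **Two acting agents.** There is a fixed channel between two agents over which both the existence of a plan and validity are undecidable (Theorem 4). Only one agent sends, she has four possible messages, and the two agents' readings of the signal differ by at most one percent of its range.

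The requirement of success under all noise comes from zero-error information theory [17], and the runway channel comes from Elias's work on list decoding [7]. Zero-error coordination over noiseless links is studied in [1]. Communication pattern logic [5] describes knowledge after a given exchange of information, but does not quantify over protocols.

The closest precedents for Theorem 4 are due to Gafni and Koutsoupias [10] and Herlihy and Rajsbaum [11]. They showed that wait-free task solvability is undecidable for *three* processes, and we borrow their idea of a reduction from the contractibility of loops. For two processes, task solvability is decidable in the wait-free model and in its affine restrictions [3, 12]. Other undecidability results for two players use an environment that has memory and feeds them arbitrarily long inputs [2], or a temporal specification on infinite runs [4]. Here each agent receives one of finitely many inputs and acts once, and the channel has no memory. To our knowledge, undecidability for two agents in this setting is new.

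Section 2 gives the syntax and semantics, and Section 3 gives the test for one acting agent. Section 4 lists the axioms and Section 5 illustrates them. Sections 6 and 7 prove soundness and completeness. Section 8, whose proofs use only Section 2, proves undecidability. Section 9 concludes.

## 2 Syntax and Semantics

Fix a finite nonempty set $\mathcal A$ of agents and a countably infinite set of propositional variables. Coalitions are subsets of $\mathcal A$. Language $\Phi$ is given by
$$\varphi:=p\mid\neg\varphi\mid\varphi\to\varphi\mid\mathsf K_C\varphi\mid\mathsf P^D_C\varphi\mid\mathsf W^D_C\varphi,$$
where $C$ and $D$ are coalitions. Language $\Phi_1$ consists of the formulae in which every superscript of $\mathsf W$ is a singleton. We omit braces around singletons. The empty disjunction is $\bot$.

**Definition 1.** A *frame* is a finite nonempty set $S$ with an equivalence relation $\sim_a$ for each agent $a$.

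We write $s\sim_Cs'$ if $s\sim_as'$ for all $a\in C$, and $[s]_C$ for the class of $s$. A relation is *total* if it holds between all pairs of points. Every nonempty subset of a frame is a frame. Our games are the finite games of [15].

**Definition 2.** A *game* consists of a frame $I$ of initial states, finite nonempty sets $\Delta$ of actions and $\Omega$ of outcomes, a set of *plays* $(\alpha,\delta,\omega)\in I\times\Delta^{\mathcal A}\times\Omega$, and a set of plays $\pi(p)$ for each variable $p$. Every pair $(\alpha,\delta)$ must extend to at least one play.

**Definition 3.** A *channel* consists of finite nonempty sets $M_a$ of messages and $Y_a$ of signals for each agent $a$, and a nonempty set $R(x)\subseteq\prod_aY_a$ for each $x\in\prod_aM_a$.

In one round, each agent $a$ sends $x_a$, the noise selects some $y\in R(x)$, and each agent $a$ hears $y_a$. An agent with only one message cannot speak, and an agent with only one signal cannot hear. This covers, for example, networks with finite alphabets whose links are reliable, lossy, or subject to interference.

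The *runway channel* has a controller $c$ and a pilot $d$. Here $M_c=Y_d=\{1,2,3\}$, sets $M_d$ and $Y_c$ are singletons, and $y\in R(x)$ iff $y_d\ne x_c$.

**Definition 4.** A *view* of agent $a$ of length $k$ is a $\sim_a$-class of initial states followed by $k$ elements of $Y_a$. A *protocol* of length $n\ge0$ assigns a message to each view of length less than $n$ of each agent. A *run* from state $\alpha$ is a sequence $\alpha,y^1,\dots,y^n$ such that $y^k\in R(x^k)$ for each $k$, where $x^k_a$ is the message assigned to the view $([\alpha]_a,y^1_a,\dots,y^{k-1}_a)$. A *plan* for coalition $D$ is a protocol of some length $n$ together with an action for each view of length $n$ of each member of $D$.

A conversation that is guaranteed to end has bounded length by König's lemma, so nothing is lost by fixing the length in advance. Each run of a plan for $D$ determines an action profile in $\Delta^D$.

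**Definition 5.** Fix a channel and a game. Satisfaction $\Vdash$ is defined by recursion on formulae. A profile in $\Delta^D$ *prevents* $\varphi$ in state $\beta$ if no play $(\beta,\delta,\omega)$ in which $\delta$ extends this profile satisfies $\varphi$. A plan *prevents* $\varphi$ in $\beta$ if the profile determined by each of its runs from $\beta$ does. Boolean connectives have their usual meaning, and

1. $(\alpha,\delta,\omega)\Vdash p$ if $(\alpha,\delta,\omega)\in\pi(p)$;
2. $(\alpha,\delta,\omega)\Vdash\mathsf K_C\varphi$ if all plays from states in $[\alpha]_C$ satisfy $\varphi$;
3. $(\alpha,\delta,\omega)\Vdash\mathsf P^D_C\varphi$ if some profile in $\Delta^D$ prevents $\varphi$ in all states of $[\alpha]_C$;
4. $(\alpha,\delta,\omega)\Vdash\mathsf W^D_C\varphi$ if some plan for $D$ prevents $\varphi$ in all states of $[\alpha]_C$.

A formula is *valid* over a channel if it holds in all plays of all games.

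Modality $\mathsf P$ is the second-order know-how of [14], phrased in terms of prevention. It is interdefinable with the duty to warn:
$$\mathsf B^D_C\varphi\equiv\varphi\wedge\mathsf P^D_C\varphi,\qquad \mathsf P^D_C\varphi\equiv\mathsf K_C(\varphi\to\mathsf B^D_C\varphi).$$

In $\mathsf W^D_C\varphi$, the knowledge of $C$ may be used to choose the plan, and all other information must pass through the channel. In particular, $\varphi\wedge\mathsf W^D_\varnothing\varphi$ says that $\varphi$ happened although a standing procedure, adopted before anybody learned anything, would have prevented it.

## 3 Confusable States

This section identifies the sets of states that the noise can keep an agent from ever telling apart. A function on a frame is *$a$-local* if it is constant on each $\sim_a$-class.

**Definition 6.** A frame $S$ is *stable* if, for any $a$-local functions $x_a:S\to M_a$, one for each agent, there are $a$-local functions $y_a:S\to Y_a$ such that $(y_a(s))_a\in R((x_a(s))_a)$ for all $s\in S$.

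**Definition 7.** A frame $S$ is *$d$-confusable* if there are equivalence relations ${\approx_a}\subseteq{\sim_a}$ on $S$ such that $\approx_d$ is total and $S$ is stable under the relations $\approx_a$.

In a stable frame, the noise can answer any messages without teaching anybody anything. In a $d$-confusable frame, the other agents may learn something, but $d$ does not.

Over the runway channel, a frame is $d$-confusable iff $\sim_d$ is total and $\sim_c$ has at most two classes. Indeed, any two messages admit a common signal, while all three do not.

Call a function $h$ between frames *faithful* if, for all $a,s,s'$, we have $s\sim_as'$ iff $h(s)\sim_ah(s')$.

**Lemma 1.** *Let $h:S\to S'$ be faithful. If $S'$ is stable, then so is $S$. If $S'$ is $d$-confusable, then so is $S$. If $S$ is $d$-confusable, then so is $h(S)$.*

*Proof.* Every $a$-local function $x_a$ on $S$ equals $x'_a\circ h$ for some $a$-local function $x'_a$ on $S'$. If the functions $y'_a$ answer the functions $x'_a$ as in Definition 6, then the functions $y'_a\circ h$ answer the functions $x_a$. This proves the first statement. For the second, pull the relations $\approx_a$ back along $h$ and apply the first. For the third, apply the second to a right inverse of $h:S\to h(S)$. ∎

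In particular, both properties pass to nonempty subsets.

**Definition 8.** Coalition $E$ is *jammable* if for each tuple $x_E$ of its messages there is a tuple $y_E$ of its signals such that, for every $x$ extending $x_E$, some $y\in R(x)$ extends $y_E$. Coalition $C$ *encloses* agent $d$ if $d\in E\subseteq C$ for some jammable $E$.

Thus, the noise can cut a jammable coalition off from everybody else. Coalition $\mathcal A$ is jammable, so it encloses every agent. Let $q=1+\prod_a|M_a|$ and $n_0=q^{2^{|\mathcal A|}}$.

**Lemma 2.**

1. *If $C$ encloses $d$, then every frame on which $\sim_C$ is total is $d$-confusable.*
2. *If $C$ does not enclose $d$, then every $d$-confusable frame on which $\sim_a$ is the identity for all $a\notin C$ has fewer than $n_0$ points.*

*Proof.* (1) Take a jammable $E$ with $d\in E\subseteq C$. Let $\approx_a$ be total for $a\in E$ and the identity otherwise. Stability follows from Definition 8.

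(2) Suppose that such a frame has at least $n_0$ points, and let the relations $\approx_a$ be as in Definition 7. Given an equivalence relation, any $k^2$ points include $k$ points that are all equivalent or pairwise inequivalent. Applying this once for each agent gives $q\ge2$ points on which each $\approx_a$ is total or the identity. Let $E$ consist of the agents for whom it is total. Then $d\in E\subseteq C$.

Given $x_E$, assign extensions of $x_E$ to the $q$ points so that every extension is used. The resulting message functions are local with respect to the relations $\approx_a$. By Lemma 1, the $q$ points are stable under these relations. The answering signals of the members of $E$ are constant, and they form the tuple $y_E$ required by Definition 8. Hence $C$ encloses $d$, a contradiction. ∎

**Theorem 1.** *For any channel, game, and set $Z\subseteq I$, the following are equivalent:*

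1. *some plan for agent $d$ prevents $\varphi$ in all states of $Z$;*
2. *for each $d$-confusable $S\subseteq Z$, some action of $d$ prevents $\varphi$ in all states of $S$.*

*Proof.* $(1\Rightarrow2)$ Let the relations $\approx_a$ witness that $S$ is $d$-confusable. We build, round by round, one run from each $s\in S$, so that $s\approx_as'$ implies that $a$ has the same view in the runs from $s$ and $s'$. Initially this holds because ${\approx_a}\subseteq{\sim_a}$. If it holds before a round, then the messages of each agent $a$ are constant on the $\approx_a$-classes, and stability supplies signals that preserve it. Since $\approx_d$ is total, agent $d$ takes the same action in all these runs. This action prevents $\varphi$ throughout $S$.

$(2\Rightarrow1)$ We use a protocol with $|\mathcal A|\cdot|I|$ phases. Suppose that a phase starts after $k$ rounds. It has one round for each tuple $(f_a)_{a\in\mathcal A}$, where $f_a$ is a function from the views of $a$ of length $k$ to $M_a$. In that round, each agent $a$ sends the value of $f_a$ on the view she had at the start of the phase.

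Let $v$ be a final view of $d$ that occurs in a run from $Z$. Let $S_v$ be the set of all states of $Z$ from which some run produces $v$. We claim that $S_v$ is $d$-confusable.

Choose one such run from each $s\in S_v$. Write $s\approx^j_as'$ if $a$ has the same view in the two chosen runs after $j$ phases. Then $\approx^0_a$ is $\sim_a$, each $\approx^{j+1}_a$ refines $\approx^j_a$, and each $\approx^j_d$ is total. The number of classes, summed over all agents, always lies between $1$ and $|\mathcal A|\cdot|I|$. Hence there is $j<|\mathcal A|\cdot|I|$ such that ${\approx^j_a}={\approx^{j+1}_a}$ for all $a$.

Consider message functions $x_a$ that are constant on the $\approx^j_a$-classes. Each $x_a(s)$ is a function of the view of $a$ after $j$ phases in the run from $s$. Thus, in some round of phase $j+1$, exactly these messages are sent in all chosen runs. The signals heard by $a$ in that round are constant on the $\approx^{j+1}_a$-classes, which are the $\approx^j_a$-classes. So $S_v$ is stable under the relations $\approx^j_a$, which proves the claim.

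On view $v$, let $d$ take the action that (2) provides for $S_v$. On all other views, let her act arbitrarily. This plan prevents $\varphi$ throughout $Z$. ∎

In the runway example with two blocked runways, any two states are $d$-confusable and have no common safe runway. Hence no plan exists.

Call coalition $D$ *unanimous* if $y_d=y_{d'}$ for all $d,d'\in D$, all $x$, and all $y\in R(x)$. Singletons are unanimous.

**Corollary 1.** *Given a channel, a game, a play, and a formula in which all superscripts of $\mathsf W$ are unanimous, it is decidable whether the play satisfies the formula.*

*Proof.* Evaluate the subformulae recursively. Only $\mathsf W^D_C\varphi$ needs attention. If $D=\varnothing$, then it is equivalent to $\mathsf K_C\neg\varphi$. If $D$ is a singleton, then condition (2) of Theorem 1 is a finite test.

Otherwise, add an agent $o$ who cannot speak, whose relation $\sim_o$ is total, and who hears the common signal of $D$. Let her options be the tuples $(f_d)_{d\in D}$ of $d$-local functions $f_d:I\to\Delta$. Call an option successful in $\beta$ if the profile $(f_d(\beta))_{d\in D}$ prevents $\varphi$ in $\beta$. In a run from $\beta$, the view of $d\in D$ amounts to $[\beta]_d$ together with the view of $o$. Thus, plans for $D$ correspond to plans for $o$. The proof of Theorem 1 applies to any relation of success between options and states, so it again gives a finite test. ∎

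## 4 Axioms

Throughout Sections 4–7, the channel is fixed and all formulae belong to $\Phi_1$. One of the axioms has a side condition, which refers to the channel but not to any formula or game.

Let $[n]=\{1,\dots,n\}$. Let $\Gamma$ be a set of triples $(i,j,E)$ and $\Theta$ a set of pairs $(J,E)$, where $i,j\in[n]$, $J\subseteq[n]$, and $E\subseteq\mathcal A$. Consider a frame $S$ with a labeling $\ell:S\to[n]$.

- It *obeys* $\Gamma$ if $s\sim_Es'$ implies $(\ell(s),\ell(s'),E)\notin\Gamma$.
- It is *covered* by $\Theta$ if there is $(J,E)\in\Theta$ such that $\ell(S)\subseteq J$ and $\sim_E$ is total on $S$.

**Definition 9.** The pair $(\Gamma,\Theta)$ is *$(C,d)$-adequate* if $\Theta$ covers every labeled $d$-confusable frame that obeys $\Gamma$ and on which $\sim_C$ is total.

**Lemma 3.** *If $(\Gamma,\Theta)$ is not $(C,d)$-adequate, then there is a counterexample with at most $n+|\mathcal A|$ points. In particular, adequacy is decidable.*

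*Proof.* In any counterexample, keep one point for each label that occurs. Let $s_0$ be one of these points. For each agent whose relation is not total, also keep a point that she distinguishes from $s_0$. The set of labels and the set of agents with total relations are unchanged. By Lemma 1, the result is still a counterexample. ∎

Below, $\Box_C$ stands for either $\mathsf P^D_C$ or $\mathsf W^d_C$, and $\varphi_J$ abbreviates $\bigvee_{i\in J}\varphi_i$. The system has all propositional tautologies and the following axioms.

1. Knowledge: $\mathsf K_C\varphi\to\varphi$, $\ \mathsf K_C(\varphi\to\psi)\to(\mathsf K_C\varphi\to\mathsf K_C\psi)$, and $\neg\mathsf K_C\varphi\to\mathsf K_C\neg\mathsf K_C\varphi$.
2. Monotonicity: $\mathsf K_C\varphi\to\mathsf K_E\varphi$, $\ \mathsf P^D_C\varphi\to\mathsf P^F_E\varphi$, and $\mathsf W^d_C\varphi\to\mathsf W^d_E\varphi$, for $C\subseteq E$ and $D\subseteq F$.
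3. Strategic Introspection: $\Box_C\varphi\to\mathsf K_C\Box_C\varphi$.
4. Strict Conditional: $\mathsf K_C(\varphi\to\psi)\to(\Box_C\psi\to\Box_C\varphi)$.
5. Empty Coalition: $\mathsf P^\varnothing_C\varphi\leftrightarrow\mathsf K_C\neg\varphi$.
6. Cooperation: $\mathsf P^D_C\varphi\wedge\mathsf P^F_C\psi\to\mathsf P^{D\cup F}_C(\varphi\vee\psi)$, for disjoint $D$ and $F$.
7. Unpreventability of Truth: $\neg\mathsf P^D_C\top$.
8. Silence: $\mathsf P^d_C\varphi\to\mathsf W^d_C\varphi$.
9. Jamming: $\mathsf W^d_C\varphi\to\mathsf P^d_C\varphi$, if $C$ encloses $d$.
10. Elimination: for $n\ge0$ and any $(C,d)$-adequate pair $(\Gamma,\Theta)$,
$$\bigwedge_{(i,j,E)\in\Gamma}\mathsf K_C(\varphi_i\to\mathsf K_E\neg\varphi_j)\ \wedge\bigwedge_{(J,E)\in\Theta}\mathsf K_C(\varphi_J\to\mathsf W^d_E\varphi_J)\ \to\ \mathsf W^d_C\varphi_{[n]}.$$

We write $\vdash\varphi$ if $\varphi$ follows from these axioms by Modus Ponens and Necessitation for $\mathsf K_C$.

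Axioms 1–7 adapt known principles of distributed knowledge [9], coalition power [16], and know-how and blame [13, 14, 15]. The Silence axiom uses the empty conversation. The Jamming axiom says that talking adds nothing if the noise can confine $d$ to a group whose knowledge has already been used.

The Elimination axiom concerns $n$ dangers. Set $\Gamma$ records who can tell which dangers apart, and $\Theta$ records which groups of dangers can be handled together and with whose knowledge. If every confusion that could survive a conversation falls within such a group, then all dangers can be handled at once.

The arXiv version of [15] has no counterpart of axiom 7, but needs one. Its axioms remain sound if some action profiles have no outcome, and then $\mathsf B^D_C\top$ is satisfiable for $D\ne\varnothing$. So the valid formula $\neg\mathsf B^D_C\top$ is not derivable there. The first-order form of this axiom appears in [13]. We do not use the completeness theorem of [15].

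## 5 Examples of Derivations

Over the runway channel, let $n=3$, $\Gamma=\{(i,j,\{c\})\mid i\ne j\}$, and $\Theta=\{(J,C)\mid |J|=2\}$. A $d$-confusable frame has at most two $\sim_c$-classes. If it obeys $\Gamma$, then it carries at most two labels. Thus the pair is $(C,d)$-adequate, and the Elimination and Strategic Introspection axioms give
$$\vdash\bigwedge_{i\ne j}\mathsf K_C(\varphi_i\to\mathsf K_c\neg\varphi_j)\wedge\bigwedge_{i<j}\mathsf W^d_C(\varphi_i\vee\varphi_j)\to\mathsf W^d_C(\varphi_1\vee\varphi_2\vee\varphi_3).$$
In words, if the controller can tell three dangers apart and any two can be prevented together, then so can all three.

The next two lemmas hold over every channel. A *$C$-formula* is a formula whose outermost connective is a modality with a subscript contained in $C$.

**Lemma 4.** *If $\theta$ is a $C$-formula, then $\vdash\theta\to\mathsf K_C\theta$ and $\vdash\neg\theta\to\mathsf K_C\neg\theta$.*

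*Proof.* Let $E\subseteq C$ be the subscript. We have $\vdash\theta\to\mathsf K_E\theta$ by Strategic Introspection or by the positive introspection law of S5. Hence $\vdash\theta\leftrightarrow\mathsf K_E\theta$. Negative introspection then gives $\vdash\neg\theta\to\mathsf K_E\neg\theta$. Finally, apply Monotonicity. ∎

**Lemma 5.** *If $n\ge0$ and $F_1,\dots,F_n\subseteq D$ are pairwise disjoint, then*
$$\vdash\bigwedge_i\mathsf P^{F_i}_C\psi_i\wedge\mathsf K_C\Big(\varphi\to\bigvee_i\psi_i\Big)\to\mathsf P^D_C\varphi.$$

*Proof.* Necessitation and the Empty Coalition axiom give $\vdash\mathsf P^\varnothing_C\bot$. From the premises, $n$ applications of Cooperation and one of Monotonicity give $\mathsf P^D_C(\bot\vee\psi_1\vee\dots\vee\psi_n)$. Now apply the Strict Conditional axiom. ∎

## 6 Soundness

Axioms 1–8 and both inference rules are sound directly by Definitions 2 and 5. We treat the other two axioms separately.

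**Lemma 6.** *The Jamming axiom is valid.*

*Proof.* If $C$ encloses $d$, then $[\alpha]_C$ is $d$-confusable by Lemma 2. By Theorem 1, if a plan for $d$ prevents $\varphi$ throughout $[\alpha]_C$, then so does a single action. ∎

**Lemma 7.** *The Elimination axiom is valid.*

*Proof.* Suppose that its premises hold in a play from $\alpha$, and let $S\subseteq[\alpha]_C$ be $d$-confusable. By Theorem 1, it suffices to find an action that prevents $\varphi_{[n]}$ throughout $S$.

Let $S^*$ consist of the pairs $(\beta,i)$ such that $\beta\in S$ and some play from $\beta$ satisfies $\varphi_i$. If $S^*$ is empty, then any action will do. Otherwise, label $(\beta,i)$ by $i$, and let $(\beta,i)\sim_a(\beta',j)$ iff $\beta\sim_a\beta'$. This frame is $d$-confusable by Lemma 1, relation $\sim_C$ is total on it, and it obeys $\Gamma$ by the first group of premises. Hence some $(J,E)\in\Theta$ covers it.

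Let $S'$ be the set of first components of $S^*$, and choose $(\beta,i)\in S^*$. Some play from $\beta$ satisfies $\varphi_J$, and therefore satisfies $\mathsf W^d_E\varphi_J$ by the second group of premises. Set $S'$ is a $d$-confusable subset of $[\beta]_E$. By Theorem 1, some action prevents $\varphi_J$ throughout $S'$. Every play from $S$ that satisfies $\varphi_{[n]}$ starts in $S'$ and satisfies $\varphi_J$. So this action prevents $\varphi_{[n]}$ throughout $S$. ∎

We have proved the following.

**Theorem 2.** *For every channel and every $\varphi\in\Phi_1$, if $\vdash\varphi$, then $\varphi$ is valid over this channel.*

## 7 Completeness

As in [15], the actions of our canonical game are vetoes that take effect only in specified states. The states in [15] form an infinite tree. We need a finite frame that contains copies of arbitrary small confusable frames, including those with cycles. We obtain it by a random construction, in the manner of the extension axioms of [8].

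Suppose that $\nvdash\varphi_0$, and let $\Sigma$ be the set of subformulae of $\varphi_0$. The *type* of a maximal consistent set $X$ is $X\cap\Sigma$. For a type $t$, let $\hat t$ be the conjunction of the formulae in $t$ and the negations of those in $\Sigma\setminus t$. Write $t\equiv_Cu$ if types $t$ and $u$ contain the same $C$-formulae.

**Lemma 8.**

1. *If $t\not\equiv_Cu$, then $\vdash\hat t\to\mathsf K_C\neg\hat u$.*
2. *If $X$ is a maximal consistent set of type $t$ and $\mathsf K_C\chi\notin X$, then some maximal consistent set of a type $u\equiv_Ct$ contains $\neg\chi$.*

*Proof.* For (1), apply Lemma 4 to a $C$-formula on which the types differ. For (2), the set $\{\neg\chi\}\cup\{\psi\mid\mathsf K_C\psi\in X\}$ is consistent, since otherwise Necessitation and distributivity would give $\mathsf K_C\chi\in X$. By Lemma 4, any maximal consistent extension of this set has the same $C$-formulae as $X$. ∎

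Fix a type $t_0$ that does not contain $\varphi_0$, and let $T$ be the set of all types $t\equiv_\varnothing t_0$. Set $T$ is closed under every relation $\equiv_C$. A *typed frame* is a frame with a function $\tau$ into $T$ such that $s\sim_Es'$ implies $\tau(s)\equiv_E\tau(s')$ for each coalition $E$. Let $m=|T|+|\mathcal A|\cdot n_0$.

**Lemma 9.** *There is a typed frame $I$ that has a point of type $t_0$ and satisfies the following condition. Let $\alpha\in I$, and let $S$ be a typed frame with at most $m$ points such that $\sim_C$ is total on $S$ and $\tau(s)\equiv_C\tau(\alpha)$ for all $s\in S$. Then there is a faithful type-preserving function $h:S\to[\alpha]_C$.*

*Proof.* Let $V=[r]\times[m]$, where $r$ is chosen below. For each nonempty coalition $E$ and each $v\in V^E$, choose $c(v)\in T$ uniformly and independently at random. Let
$$I=\{(v,t)\in V^{\mathcal A}\times T\mid t\equiv_Ec(v|_E)\text{ for all nonempty }E\}.$$
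Put $\tau(v,t)=t$, and let $(v,t)\sim_a(v',t')$ iff $v(a)=v'(a)$. If $I$ is nonempty, then it is a typed frame.

A *request* is a triple $(C,w,S)$, where $w\in V^C$ and $S\subseteq[m]$ is a typed frame on which $\sim_C$ is total. For $j\in[r]$ and $s\in S$, define $v^j_s\in V^{\mathcal A}$ by
$$v^j_s(a)=\begin{cases}w(a),&\text{if }a\in C,\\(j,\min[s]_a),&\text{otherwise.}\end{cases}$$
Then $v^j_s(a)=v^j_{s'}(a)$ iff $s\sim_as'$. Say that $j$ *serves* the request if $c(v^j_s|_E)\equiv_E\tau(s)$ for all $s\in S$ and all $E\not\subseteq C$.

If two of these conditions concern the same tuple $v^j_s|_E=v^j_{s'}|_E$, then $s\sim_Es'$, and the conditions are equivalent because $S$ is typed. Hence $j$ serves the request with probability at least $\varepsilon=|T|^{-m2^{|\mathcal A|}}$. Different values of $j$ involve disjoint sets of tuples. So the request is left unserved with probability at most $(1-\varepsilon)^r$. There are $O(r^{|\mathcal A|})$ requests. For large $r$, some choice of $c$ therefore serves them all. Fix such a choice.

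The request with $C=\varnothing$ and a single point of type $t_0$ gives a point of $I$ of that type. Now let $\alpha=(v,t)$ and $S$ be as in the lemma. We may assume that $S\subseteq[m]$. Let $j$ serve $(C,v|_C,S)$, and put $h(s)=(v^j_s,\tau(s))$. The membership conditions for $h(s)\in I$ hold for $E\not\subseteq C$ by the choice of $j$. For nonempty $E\subseteq C$, they hold because $\tau(s)\equiv_Et\equiv_Ec(v|_E)$. Thus $h$ is as required. ∎

**Definition 10.** A *ballot* is a pair $(\theta,S)$ such that

1. $\theta\in\Sigma$ is either $\mathsf P^F_E\psi$ with $F\ne\varnothing$, or $\mathsf W^F_E\psi$ with $F=\{d\}$;
2. $S$ is a nonempty subset of a $\sim_E$-class of $I$, and $\theta\in\tau(\beta)$ for all $\beta\in S$;
3. if $\theta$ is $\mathsf W^d_E\psi$, then $S$ is $d$-confusable.

We call $F$ the *voters*, $\psi$ the *target*, and $S$ the *scope* of the ballot. The ballot is *cast* in a profile if all its voters choose it.

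**Definition 11.** The *canonical game* has the initial states $I$ and the outcomes $T$. Its actions are the ballots and one further action, *abstain*. A triple $(\alpha,\delta,t)$ is a play if $t\equiv_{\mathcal A}\tau(\alpha)$ and $t$ does not contain the target of any ballot cast in $\delta$ whose scope contains $\alpha$. The play belongs to $\pi(p)$ if $p\in t$.

Distinct ballots cast in one profile have disjoint sets of voters. In particular, at most $|\mathcal A|$ ballots are cast.

Call a ballot $(\theta,S)$ *$(\alpha,C)$-strong* if $\theta$ is a $C$-formula in $\tau(\alpha)$ and, in case $\theta$ is $\mathsf W^d_E\psi$, coalition $C$ encloses $d$.

**Lemma 10.** *Let $X$ be a maximal consistent set of type $\tau(\alpha)$ with $\mathsf P^D_C\varphi\notin X$. Suppose that all agents outside $D$ abstain in $\delta$. Then $\varphi$ belongs to a maximal consistent set whose type $u\equiv_C\tau(\alpha)$ contains no target of an $(\alpha,C)$-strong ballot cast in $\delta$.*

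*Proof.* Let these ballots have voters $F_i$ and targets $\psi_i$. The sets $F_i$ are pairwise disjoint subsets of $D$. By Monotonicity and Jamming, $\mathsf P^{F_i}_C\psi_i\in X$ for each $i$. Hence $\mathsf K_C(\varphi\to\bigvee_i\psi_i)\notin X$ by Lemma 5. Apply Lemma 8(2). ∎

**Lemma 11.** *Every pair $(\alpha,\delta)$ extends to a play, so the canonical game satisfies Definition 2.*

*Proof.* By Unpreventability of Truth, Lemma 10 applies with $C=D=\mathcal A$ and $\varphi=\top$. Let $u$ be the resulting type. Every ballot whose scope contains $\alpha$ is $(\alpha,\mathcal A)$-strong. Hence $(\alpha,\delta,u)$ is a play. ∎

**Lemma 12.** *If $\mathsf P^D_C\varphi\in\Sigma\setminus\tau(\alpha)$, then for each profile of $D$ there is a play $(\beta,\delta,u)$ such that $\beta\sim_C\alpha$, $\delta$ extends this profile, and $\varphi\in u$.*

*Proof.* Extend the profile to $\delta$ by abstentions, and take $u$ from Lemma 10. Consider the frame $[m]$ in which all points have type $u$, and $\sim_a$ is total for $a\in C$ and the identity otherwise. Let $h:[m]\to[\alpha]_C$ be given by Lemma 9.

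Let $(\theta,S)$ be a ballot that is not $(\alpha,C)$-strong, and let $E$ be the subscript of $\theta$. We claim that $|h^{-1}(S)|<n_0$.

**Case I:** $E\not\subseteq C$. Scope $S$ lies in one $\sim_E$-class, and $\sim_E$ is the identity on $[m]$. So $|h^{-1}(S)|\le1$.

**Case II:** $E\subseteq C$ and $\theta\notin\tau(\alpha)$. Then $\theta\notin u$, so $h^{-1}(S)$ is empty.

**Case III:** $\theta$ is $\mathsf W^d_E\psi$ and $C$ does not enclose $d$. If $h^{-1}(S)$ is nonempty, then it is $d$-confusable by Lemma 1. The claim follows from Lemma 2(2).

At most $|\mathcal A|$ ballots are cast in $\delta$, and $m>|\mathcal A|\cdot n_0$. Hence some $\beta=h(i)$ lies outside the scopes of all cast ballots that are not strong. By the choice of $u$, the triple $(\beta,\delta,u)$ is a play. ∎

**Lemma 13.** *If $\mathsf W^d_C\varphi\in\Sigma\setminus\tau(\alpha)$, then there is a $d$-confusable set $Z\subseteq[\alpha]_C$ such that each action of $d$ is taken by $d$ in some play $(\beta,\delta,u)$ with $\beta\in Z$ and $\varphi\in u$.*

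*Proof.* Let $u_1,\dots,u_n$ be all types that contain $\varphi$ and are $\equiv_C$-equivalent to $\tau(\alpha)$. Put $\varphi_i=\hat u_i$ and $\Gamma=\{(i,j,E)\mid u_i\not\equiv_Eu_j\}$. Let $(J,E)\in\Theta$ if there is a formula $\theta\in\Sigma$ of the form $\mathsf P^d_E\psi$ or $\mathsf W^d_E\psi$ such that $\theta,\psi\in u_i$ for all $i\in J$.

**Claim.** *The pair $(\Gamma,\Theta)$ is not $(C,d)$-adequate.*

*Proof of Claim.* All premises of the Elimination axiom are provable. For $\Gamma$, use Lemma 8(1) and Necessitation. For $(J,E)\in\Theta$, we have $\vdash\varphi_J\to\psi$ and, using Silence if necessary, $\vdash\varphi_J\to\mathsf W^d_E\psi$. Necessitation and Strict Conditional give $\vdash\varphi_J\to\mathsf W^d_E\varphi_J$, and Necessitation gives the premise.

Thus, adequacy would imply $\vdash\mathsf W^d_C\varphi_{[n]}$. Let $X$ be a maximal consistent set of type $\tau(\alpha)$. By Lemma 8(2) and the choice of the types $u_i$, we have $\mathsf K_C(\varphi\to\varphi_{[n]})\in X$. Strict Conditional would then give $\mathsf W^d_C\varphi\in X$, contrary to the assumption. ⊠

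By Lemma 3, there is a counterexample $(S,\ell)$ to adequacy with at most $n+|\mathcal A|\le m$ points. Since it obeys $\Gamma$, it is a typed frame under $\tau(s)=u_{\ell(s)}$. Take $h:S\to[\alpha]_C$ from Lemma 9. Set $Z=h(S)$ is $d$-confusable by Lemma 1.

Let $d$ take any action in $\delta$ while all other agents abstain. Every type $\tau(s)$ contains $\varphi$, so it suffices to show that $(h(s),\delta,\tau(s))$ is a play for some $s\in S$. Suppose not. The only ballot that can be cast is $\delta(d)$. Hence $\delta(d)$ is a ballot with the single voter $d$, its scope contains $Z$, and its target $\psi$ belongs to every $\tau(s)$. By Definition 10, its formula $\mathsf P^d_E\psi$ or $\mathsf W^d_E\psi$ also belongs to every $\tau(s)$. Moreover, $\sim_E$ is total on $Z$, and hence on $S$. So $(\ell(S),E)$ belongs to $\Theta$ and covers $S$, a contradiction. ∎

**Lemma 14.** *For each $\chi\in\Sigma$ and each play, $(\alpha,\delta,t)\Vdash\chi$ iff $\chi\in t$.*

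*Proof.* We use induction on $\chi$. Variables and Boolean connectives are immediate. A modal formula belongs to $t$ iff it belongs to $\tau(\alpha)$. Moreover, a $C$-formula in $\tau(\alpha)$ belongs to the outcome of every play from $[\alpha]_C$. By the induction hypothesis, below we may identify the truth of $\varphi$ in a play with its membership in the outcome.

*Let $\chi$ be $\mathsf K_C\varphi$.* If $\chi\in t$, then the outcome of every play from $[\alpha]_C$ contains $\chi$, and hence $\varphi$. If $\chi\notin t$, then Lemma 8(2) gives a type $u\equiv_C\tau(\alpha)$ without $\varphi$. Lemma 9, applied to one point, gives a state $\beta\sim_C\alpha$ of type $u$. If everybody abstains in $\beta$, then $u$ is a possible outcome.

*Let $\chi$ be $\mathsf P^D_C\varphi$.* If $\chi\notin t$, use Lemma 12. Suppose that $\chi\in t$. If $D=\varnothing$, then the Empty Coalition axiom shows that no outcome of a play from $[\alpha]_C$ contains $\varphi$. Otherwise, $D$ prevents $\varphi$ throughout $[\alpha]_C$ by casting $(\chi,[\alpha]_C)$.

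*Let $\chi$ be $\mathsf W^d_C\varphi$.* If $\chi\notin t$, use Lemma 13 and Theorem 1. If $\chi\in t$, then for each $d$-confusable $S\subseteq[\alpha]_C$, the ballot $(\chi,S)$ prevents $\varphi$ throughout $S$. Theorem 1 gives the required plan. ∎

**Theorem 3.** *For every channel, each formula of $\Phi_1$ that is valid over this channel is provable. Moreover, validity of formulae of $\Phi_1$ is decidable.*

*Proof.* Suppose that $\nvdash\varphi_0$. The canonical game has a state of type $t_0$. If everybody abstains in this state, then $t_0$ is a possible outcome. This play falsifies $\varphi_0$ by Lemma 14.

The provable formulae are recursively enumerable by Lemma 3. The formulae that are not valid are recursively enumerable by Corollary 1, since games are finite. By soundness and completeness, these two sets are complementary, so both are decidable. ∎

## 8 Undecidability

Let $\mathcal A=\{a,b\}$, and let $\|\cdot\|$ denote the maximum norm.

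**Definition 12.** In the *panel channel*, $M_a=\{0,1,2,3\}$, agent $b$ cannot speak, and $Y_a=Y_b=\{0,\dots,100\}^4$. When $a$ sends $i$, agents $a$ and $b$ may hear any vectors $u=(u_0,\dots,u_3)$ and $v=(v_0,\dots,v_3)$, respectively, such that
$$u_i=v_i=0,\qquad\|u\|=\|v\|=100,\qquad\|u-v\|\le1.$$

One can picture a panel with four lamps. Agent $a$ switches one lamp off. The others flicker, and at least one of them is fully lit. Both agents read the brightness of each lamp, with a discrepancy of at most one unit.

We show that this channel lets the agents agree on a point of the plane to any precision, while the noise can keep a whole square of runs joined together. Plans will then correspond to continuous maps of a square. The first step is a form of approximate agreement [6].

**Lemma 15.** *Suppose that the views of $a$ and $b$ determine real numbers $s$ and $s'$, respectively, with $|s-s'|<\eta$ in every run. With one more round, the agents can replace them by numbers that differ by less than $\eta/2$, moving each number by at most $8\eta$.*

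*Proof.* By rescaling, assume that $\eta=1/2$. For a signal $u\ne0$ and a real $z$ with $\lfloor z\rfloor=4k+r$, where $0\le r\le3$, put
$$h_u(z)=4k+4\cdot\frac{u_0+\dots+u_r}{u_0+\dots+u_3}.$$
Both $z$ and $h_u(z)$ lie in $[4k,4k+4]$, so they differ by at most $4=8\eta$. Function $h_u$ is constant on each interval $[n,n+1)$ with integer $n$. Its jump at $n$ is $4u_{n\bmod4}/(u_0+\dots+u_3)$.

Agent $a$ takes an integer $n$ nearest to $s$ and sends $n\bmod4$. On hearing $u$ and $v$, the agents adopt $h_u(s)$ and $h_v(s')$. Both $s$ and $s'$ lie in $(n-1,n+1)$, and $h_u$ has no jump at $n$. Hence $h_u(s)=h_u(s')$.

Write the fractions in $h_u(s')$ and $h_v(s')$ as $x/(x+y)$ and $x'/(x'+y')$. Then $|x-x'|\le4$, $|y-y'|\le4$, and $x+y\ge100$. Therefore,
$$|h_u(s)-h_v(s')|=4\cdot\frac{|(x-x')y'+x'(y'-y)|}{(x+y)(x'+y')}\le\frac{16}{100}<\frac\eta2.\qquad∎$$

We use the Novikov–Boone theorem in its standard topological form; see [18].

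**Fact.** *There is a finite simplicial complex $H$ of dimension two for which it is undecidable whether a given closed edge path is contractible.*

Fix such a complex. We identify its simplices with nonempty sets of vertices. A point of its realization $|H|$ is a convex combination of vertices whose support is a simplex.

Let $w=(w_0,\dots,w_n)$ be a closed edge path, with $n\ge1$ and $w_n=w_0$. Let $N=100n$ and $Q=[0,N]^2$. For each integer point $g\in Q$, define a set of vertices
$$L(g)=\begin{cases}\{w_i\},&\text{if }g=(100i,0),\\\{w_i,w_{i+1}\},&\text{if }g=(z,0)\text{ and }100i<z<100(i+1),\\\{w_0\},&\text{if }g\text{ is any other boundary point},\\\text{all vertices of }H,&\text{if }g\text{ is an interior point.}\end{cases}$$

**Definition 13.** The initial states of game $G_w$ are the pairs $(g,g')$ of integer points of $Q$ with $\|g-g'\|\le1$. Agent $a$ observes only $g$, and agent $b$ observes only $g'$. The actions are the simplices of $H$. The outcome is *safe* if $\delta(b)\subseteq\delta(a)\cap L(g')$, and *crash* otherwise. Variable $p$ holds in the plays that end in a crash.

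**Lemma 16.** *Every play of $G_w$ satisfies $\mathsf P^{\mathcal A}_ap$.*

*Proof.* Suppose that $a$ observes $g=(g_1,g_2)$. It suffices to find a vertex $x$ that lies in $L(g')$ whenever $\|g-g'\|\le1$, since both agents can then take action $\{x\}$. If $g_2\ge2$, take $w_0$. Otherwise, take $w_i$, where $100i$ is a multiple of $100$ nearest to $g_1$. ∎

Thus, agent $a$ always knows what the two agents should do. The next three lemmas determine when the channel suffices to prevent the crash.

**Lemma 17.** *If $w$ is contractible, then some plan for $\mathcal A$ prevents $p$ in all states of $G_w$.*

*Proof.* Parametrize $w$ by a path $\gamma:[32,N-32]\to|H|$ that stays at $w_i$ while its argument is within $32$ of $100i$, and moves along the edges of $w$ in between. Since $w$ is contractible, there is a continuous map $f:[32,N-32]^2\to|H|$ that equals $\gamma$ on the bottom side and $w_0$ on the other three sides. Extend $f$ to $\mathbb R^2$ by first moving each point to the nearest point of this square. The extension is uniformly continuous. By the definitions of $\gamma$ and $L$,
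$$\|z-g'\|\le32\quad\text{implies}\quad\operatorname{supp}f(z)\subseteq L(g').\tag{1}$$
Choose $\varepsilon>0$ such that points at distance less than $\varepsilon$ have images whose barycentric coordinates all differ by less than $1/3$.

The agents start with the points $g$ and $g'$ and apply Lemma 15 to each coordinate with $\eta=2,1,\frac12,\dots$ After a fixed number of rounds, they hold points $z$ and $z'$ with $\|z-z'\|<\varepsilon$ and
$$\|z'-g'\|\le8\left(2+1+\tfrac12+\cdots\right)=32.$$

Agent $a$ takes action $\operatorname{supp}f(z)$. Agent $b$ takes action $\{x\}$, where $x$ is a vertex of weight at least $1/3$ in $f(z')$. Such a vertex exists because $H$ has dimension two. Then $x\in\operatorname{supp}f(z)$ by the choice of $\varepsilon$, and $x\in L(g')$ by (1). So the outcome is safe. ∎

The converse must deal with arbitrary protocols. It rests on the fact that a triangle has three vertices while the panel has four lamps.

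**Lemma 18.** *Consider any protocol in $G_w$ and any $k$ not exceeding its length. There are relatively open sets $U_A,V_B\subseteq Q$, possibly empty, indexed by the views $A$ of $a$ and $B$ of $b$ of length $k$, such that*

1. *each of the families $(U_A)$ and $(V_B)$ covers $Q$;*
2. *if $t\in V_B$ and $B$ begins with the observation $g'$, then $\|t-g'\|<1$;*
3. *if $U_A\cap V_B\ne\varnothing$, then some run gives the agents the views $A$ and $B$ after $k$ rounds.*

*Proof.* For $k=0$, let $U_g=V_g=\{t\in Q\mid\|t-g\|<1\}$. If $U_g$ meets $V_{g'}$, then $\|g-g'\|<2$, so $(g,g')$ is an initial state.

Suppose that the sets are defined for $k$. Let $O_i$ be the union of the sets $U_A$ over all views $A$ on which $a$ sends $i$. The four open sets $O_i$ cover $Q$. By the Lebesgue number lemma, $Q$ has a finite triangulation such that, for each vertex, all triangles containing it lie in a single set $O_i$. Color the vertex with such an $i$.

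Let $\lambda_i:Q\to[0,1]$ be affine on each triangle, equal to $1$ at the vertices of color $i$, and equal to $0$ at the other vertices. These functions sum to $1$, and $\lambda_i(t)>0$ implies $t\in O_i$. At each point, at most three of them are positive. Hence at each point one of them is zero and one is at least $1/3$.

Define the continuous function $\mu:Q\to[0,100]^4$ by
$$\mu_i(t)=100\cdot\max\{0,\,1-4\lambda_i(t)\}.$$
For each view $A$ on which $a$ sends $i$, each view $B$, and all signals $u$ and $v$, put
$$U_{A,u}=\{t\in U_A\mid\lambda_i(t)>1/4,\ \|\mu(t)-u\|<1\},$$
$$V_{B,v}=\{t\in V_B\mid\|\mu(t)-v\|<1\}.$$
These sets are open, and property (2) is inherited.

For (1), let $t\in Q$ and choose $i$ with $\lambda_i(t)\ge1/3$. Then $t\in O_i$, so $t\in U_A$ for some view $A$ on which $a$ sends $i$. Also $t\in V_B$ for some $B$. Rounding $\mu(t)$ to a nearest integer vector $u$ gives $t\in U_{A,u}$ and $t\in V_{B,u}$.

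For (3), let $t\in U_{A,u}\cap V_{B,v}$, where $a$ sends $i$ on $A$. By induction, some run produces $A$ and $B$ after $k$ rounds. It remains to check that $u$ and $v$ are possible signals. Since $\mu_i(t)=0$ and signals are integer vectors, $u_i=v_i=0$. Some $\lambda_j(t)$ is zero, so $\mu_j(t)=100$ and $u_j=v_j=100$. Finally, $\|u-v\|<2$, and hence $\|u-v\|\le1$. ∎

**Lemma 19.** *If some plan for $\mathcal A$ prevents $p$ in all states of $G_w$, then $w$ is contractible.*

*Proof.* Apply Lemma 18 to the final views. For each final view $B$, choose a vertex $x_B$ of the simplex that $b$ takes on $B$. Let $(\rho_B)$ be a continuous partition of unity on $Q$ such that $\rho_B(t)>0$ implies $t\in V_B$. Put
$$f(t)=\sum_B\rho_B(t)\,x_B.$$

Fix $t\in Q$ and a view $A$ with $t\in U_A$. If $\rho_B(t)>0$, then $A$ and $B$ occur in the same run, whose outcome is safe. Hence $x_B$ belongs to the simplex that $a$ takes on $A$. Thus $f$ is a continuous map from $Q$ to $|H|$. Safety also gives $x_B\in L(g')$, where $g'$ is the observation in $B$ and $\|t-g'\|<1$.

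If $t$ lies on a side of $Q$, then every integer point at distance less than $1$ from $t$ lies on that side. Therefore $f$ equals $w_0$ on the left, top, and right sides. For the same reason, $f(100i,0)=w_i$, and $f$ maps the segment from $(100i,0)$ to $(100(i+1),0)$ into the edge $\{w_i,w_{i+1}\}$. Edges are convex, so the boundary loop of $f$ is homotopic to $w$. This loop extends to the square, and hence $w$ is contractible. ∎

**Theorem 4.** *Over the panel channel with the two agents $a$ and $b$:*

1. *it is undecidable whether a given play of a given game satisfies $\mathsf W^{\{a,b\}}_\varnothing p$, even for games with one fixed set of actions in which $\mathsf P^{\{a,b\}}_ap$ holds in all plays;*
2. *validity of formulae of $\Phi$ is undecidable.*

*Proof.* (1) Game $G_w$ is computable from $w$, and its actions depend only on $H$. Apply Lemmas 16, 17, and 19 and the choice of $H$.

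(2) For each agent $e$, integer point $g\in Q$, and simplex $\sigma$, take variables $r_{e,g}$ and $o_{e,\sigma}$. Their intended meanings are "$e$ observes $g$" and "$e$ takes action $\sigma$". Let $\chi_w$ be the conjunction of

- $\mathsf K_\varnothing\bigvee_{(g,g')}(\mathsf K_ar_{a,g}\wedge\mathsf K_br_{b,g'})$, where $(g,g')$ ranges over the states of $G_w$;
- $\mathsf K_\varnothing\neg(r_{e,g}\wedge r_{e,g'})$ for all $e$ and all $g\ne g'$;
- $\mathsf P^e_\varnothing\neg o_{e,\sigma}$ for all $e$ and $\sigma$.

Let $\psi_w$ be the disjunction of the formulae $r_{a,g}\wedge r_{b,g'}\wedge o_{a,\sigma}\wedge o_{b,\sigma'}$ over all states $(g,g')$ and profiles $(\sigma,\sigma')$ of $G_w$ with a safe outcome. We claim that
$$\chi_w\to\mathsf W^{\{a,b\}}_\varnothing\neg\psi_w$$
is valid iff some plan prevents $p$ in all states of $G_w$.

Suppose that the formula is valid. Under the intended valuation in $G_w$, formula $\chi_w$ holds and $\neg\psi_w$ is equivalent to $p$. So the plan exists.

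Conversely, suppose that the plan exists, and consider any game in which $\chi_w$ holds. Each $\sim_e$-class determines a unique $g$ such that $r_{e,g}$ holds in all its plays. In each state, the two points so determined form a state of $G_w$. Also, for each $\sigma$, agent $e$ has an action that guarantees $o_{e,\sigma}$ in every state. Let the agents follow the plan for $G_w$, using these points as observations and these actions in place of simplices. Every resulting play satisfies $\psi_w$.

This proves the claim. By Lemmas 17 and 19, the formula is valid iff $w$ is contractible. ∎

Three consequences are worth noting.

First, no computable function of the game bounds the length of a shortest successful conversation over the panel channel. Otherwise, exhaustive search would decide the problem in part (1).

Second, the sender need not be one of the acting agents. Hand the switch to a third agent who observes and hears what $a$ does and has no influence on the outcome. The same plans are available. So the problem is also undecidable for one adviser who warns two silent listeners.

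Third, the small discrepancy between the readings is essential for part (1). If $\|u-v\|\le1$ in Definition 12 is replaced by $u=v$, then $\{a,b\}$ is unanimous, and the problem becomes decidable by Corollary 1.

## 9 Conclusion

We have added to the duty to warn the question of whether a warning could have been delivered. For finite games and finite memoryless channels, this question is decidable and has a complete, decidable logic when one agent has to act, however many agents advise her. It can be undecidable as soon as two agents have to act on slightly different readings of the same signals.

Two problems remain open. One is whether the validities of the full language $\Phi$ are recursively enumerable. The other is whether undecidability persists for two agents connected by two one-way links with independent noise.
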